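# Linking the Two Tails of Normal Mean-Variance Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Normal mean-variance mixtures serve as copula models for spatial extremes, and skewness allows their upper and lower tails to have different strengths of dependence. Existing formulas for the residual tail dependence coefficient treat one tail at a time and assume a particular tail for the mixing variable. Here we ask how the upper and lower coefficients, $\eta^+$ and $\eta^-$, constrain each other when the mixing distribution is arbitrary. Let $s$ be the coefficient of the underlying nonsingular Gaussian vector, so that $s=(1+\rho)/2$ for two sites. For a common positive skewness, we prove that if $\eta^+$ exists and is below one, then $\eta^-$ exists and equals $\min(\eta^+,s/\eta^+)$. If moreover the two differ, the mixing variable must have an exponential tail on the logarithmic scale, and the coefficients are those of a generalized hyperbolic model. For any nonzero skewness vector and in any dimension, we show that $\eta^+\eta^-\le s$, with lower limits replacing coefficients that do not exist. The generalized hyperbolic family attains every pair in $(0,1)^2$ that this bound allows.

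## 1 Introduction

Models for spatial extremes are increasingly fitted to all observations rather than to threshold exceedances alone. This avoids censored likelihoods, but one set of parameters must then describe the joint behavior of both high and low values. It therefore matters how far a model lets dependence in one tail differ from dependence in the other.

We study this for normal mean-variance mixtures (Barndorff-Nielsen et al., 1982),
$$
\boldsymbol X=\boldsymbol\mu+\boldsymbol\gamma R+\sqrt R\,\boldsymbol W,\tag{1}
$$
where $\boldsymbol W\sim\mathcal N_d(\boldsymbol 0,\Sigma)$ and $R$ is an independent positive random variable. A generalized inverse Gaussian $R$ gives the generalized hyperbolic (GH) distribution. Zhang et al. (2022) proposed its copula for spatial extremes and fitted it without censoring, using a common skewness parameter at all sites.

The residual tail dependence coefficient of the bivariate elliptical GH distribution is $\sqrt{(1+\rho)/2}$ (Schlüter and Fischer, 2012). Nolde (2014) reported the same value for every skewness, while von Hammerstein (2016) reported asymptotic dependence for some parameters. Zhang et al. (2022) corrected both statements and gave a formula that does involve the skewness. Fung and Seneta (2021) obtained exact tail asymptotics under equal skewness, and Banachewicz and van der Vaart (2008) treated the skew-$t$ limit. For $\boldsymbol\gamma=\boldsymbol 0$, broad classes of mixing tails are covered by Hashorva (2010), Huser et al. (2017) and Engelke et al. (2019). Recently, Dell'Oro et al. (2026) used independent random locations and scales to give each tail its own parameter. All of these works start from an assumption on the mixing distribution and compute a coefficient from it.

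Here we make no such assumption, and ask what one tail of (1) says about the other. The starting point is an identity that follows quickly from the known GH formulas, although we have not seen it stated. With a common skewness parameter, the upper and lower coefficients satisfy
$$
\eta^+\eta^-=(1+\rho)/2 .
$$
The value reported by Nolde (2014) is thus the geometric mean of the two correct values.

One might expect another mixing distribution to break this link. We show that it cannot: with a common skewness, two coefficients that exist are either equal or obey the identity. Moreover, if the skewness is positive and $\eta^+$ exists strictly between $\sqrt{(1+\rho)/2}$ and $1$, this alone forces $\log\Pr(R>r)$ to be asymptotically linear. The limit set and both coefficients are then those of a GH model, for every finite set of sites. For an arbitrary nonzero skewness vector the identity becomes an inequality, and the GH family attains every pair in $(0,1)^2$ that satisfies it. The results hold in every dimension, for nonsingular $\Sigma$.

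Section 2 sets up the model and proves four lemmas on tail probabilities. Section 3 contains the main results, and Section 4 gives examples showing that they are sharp. We close with a discussion in Section 5.

## 2 Modeling

### 2.1 Normal Mean-Variance Mixtures

Throughout, $d\ge2$, $\Sigma$ is a positive definite correlation matrix, and $R>0$ almost surely. Copulas do not depend on $\boldsymbol\mu$, so we take $\boldsymbol\mu=\boldsymbol 0$. Each marginal distribution function $F_j$ is continuous and strictly increasing on $\mathbb R$. Inequalities between vectors are componentwise, and $x_+=\max(x,0)$.

Every mixing distribution has an index
$$
\psi=\sup\{c\ge0:\ \mathrm E\,e^{cR/2}<\infty\}\in[0,\infty].
$$
For the GH distribution, $R$ has density proportional to $r^{\lambda-1}\exp\{-(\kappa/r+\psi r)/2\}$, and the index equals the parameter of the same name. In general, a finite positive index is much weaker than the condition
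$$
-\log\Pr(R>r)\sim\psi r/2\quad\text{as } r\to\infty,\qquad 0<\psi<\infty,\tag{T}
$$
which the GH distribution satisfies when $\psi>0$.

### 2.2 Measures of Dependence in the Two Tails

For $0<u<1$, let
$$
\eta_u^+=\frac{\log(1-u)}{\log\Pr\{F_j(X_j)>u,\ j=1,\dots,d\}},
$$
and let $\eta_u^-$ be the same quantity for $-\boldsymbol X$. The residual tail dependence coefficients $\eta^\pm$ (Ledford and Tawn, 1996) are the limits of $\eta_u^\pm$ as $u\to1$, when these exist. We write $\underline\eta^\pm$ for the lower limits, which always exist. Asymptotic dependence in a tail implies that its coefficient is one. Replacing $\boldsymbol\gamma$ by $-\boldsymbol\gamma$ exchanges the two tails.

The matrix $\Sigma$ enters through
$$
s=\min\{\boldsymbol w^\top\Sigma\boldsymbol w:\ \boldsymbol w\ge\boldsymbol 0,\ \boldsymbol w^\top\boldsymbol 1=1\}\in(0,1),
$$
and we denote the minimizer by $\boldsymbol w^*$. The number $s$ is the residual tail dependence coefficient of $\boldsymbol W$ (Hashorva and Hüsler, 2003). For $d=2$ with correlation $\rho$, we have $\boldsymbol w^*=(1/2,1/2)^\top$ and $s=(1+\rho)/2$.

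### 2.3 Tail Probabilities of the Mixtures

The first three lemmas use standard arguments. As in Fung and Seneta (2021), we begin by reducing the case of a common skewness to a univariate problem. For $g\in\mathbb R$ and $0<v\le1$, define
$$
L(x;g,v)=-\log \mathrm E\exp\Big\{-\frac{(x-gR)_+^2}{2vR}\Big\}.
$$
This function is continuous and nondecreasing in $x$, and tends to infinity. By monotonicity in $v$ and Jensen's inequality,
$$
L(x;g,1)\le L(x;g,v)\le L(x;g,1)/v.\tag{2}
$$
Below, $Z$ is a standard normal variable independent of $R$.

**Lemma 2.1.** *As $x\to\infty$, $-\log\Pr(gR+\sqrt{vR}\,Z>x)\sim L(x;g,v)$. If $\boldsymbol\gamma=g\boldsymbol 1$, then also $-\log\Pr(\boldsymbol X>x\boldsymbol 1)\sim L(x;g,s)$.*

*Proof.* We first show that for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that
$$
c_\varepsilon e^{-(1+\varepsilon)z_+^2/(2s)}\le\Pr(\boldsymbol W>z\boldsymbol 1)\le e^{-z_+^2/(2s)},\qquad z\in\mathbb R.\tag{3}
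$$
It suffices to consider $z\ge0$. The upper bound holds because $\boldsymbol w^{*\top}\boldsymbol W$ has variance $s$. For the lower bound, optimality of $\boldsymbol w^*$ gives $\boldsymbol n=\Sigma\boldsymbol w^*/s\ge\boldsymbol 1$. For $\boldsymbol y\in(0,1)^d$, the density of $\boldsymbol W$ at $z\boldsymbol n+\boldsymbol y$ is at least $\exp\{-z^2/(2s)-z/s\}$ times its density at $\boldsymbol y$. Integrating over $\boldsymbol y$ gives (3).

Now put $z=(x-gR)/\sqrt R$ and take expectations, using Jensen's inequality on the left. With $L=L(x;g,s)$, this gives
$$
c_\varepsilon e^{-(1+\varepsilon)L}\le\Pr(\boldsymbol X>x\boldsymbol 1)\le e^{-L},
$$
which proves the second claim. The first follows in the same way from the univariate version of (3). ∎

Consequently, if $\boldsymbol\gamma=g\boldsymbol 1$ and $x$ is the $u$-quantile of $\pm X_1$, then
$$
\eta_u^\pm\sim L(x;\pm g,1)/L(x;\pm g,s),\qquad u\to1.\tag{4}
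$$
We therefore study
$$
\ell(g,v)=\liminf_{x\to\infty}\frac{L(x;g,1)}{L(x;g,v)},\qquad 0<v<1.
$$
For $\psi<\infty$, let $\omega(g,v)=\{\sqrt{g^2+v\psi}-g\}/v$ be the largest root $t$ of $vt^2+2gt=\psi$. When $\omega(g,v)>0$, put $G(g,v)=\omega(g,1)/\omega(g,v)$. If $\psi=0$ and $g<0$, then $G(g,v)=v$. If $0<\psi<\infty$, then
$$
G(g,v)=\frac{\sqrt{g^2+v\psi}+g}{\sqrt{g^2+\psi}+g},\qquad G(g,v)\,G(-g,v)=v.\tag{5}
$$
In that case $\partial_g\log G=(g^2+v\psi)^{-1/2}-(g^2+\psi)^{-1/2}>0$, and $G$ increases from $\sqrt v$ to $1$ as $g$ increases from $0$ to $\infty$.

**Lemma 2.2.**

*(i) If $\psi<\infty$, then $\liminf_{x\to\infty} L(x;g,v)/x=\omega(g,v)$. If also $v<1$ and $\omega(g,v)>0$, then $\ell(g,v)\le G(g,v)$, with equality when $L(x;g,1)/L(x;g,v)$ converges.*

*(ii) If $\psi=\infty$, then $L(x;g,v)/x\to\infty$ and $L(x;g,v)\sim L(x/\sqrt v;0,1)$. If also $v<1$, then $\ell(g,v)\le\sqrt v$.*

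*Proof.* For any random variable $Y$,
$$
\liminf_{x\to\infty}\{-\log\Pr(Y>x)\}/x=\sup\{t\ge0:\ \mathrm E\,e^{tY}<\infty\}.
$$
For $Y=gR+\sqrt{vR}\,Z$ we have $\mathrm E\,e^{tY}=\mathrm E\exp\{(vt^2+2gt)R/2\}$. The supremum is therefore $\omega(g,v)$ if $\psi<\infty$, and infinite otherwise. Lemma 2.1 gives the first claim in each part.

For the rest of (i), follow a sequence along which $L(x;g,1)/x\to\omega(g,1)$. This gives $\ell\le G$. If the ratio converges, then $\omega(g,1)=\ell(g,v)\,\omega(g,v)$.

For (ii), write $Q_g=(x-gR)_+^2/(2vR)$ and $L_g=L(x;g,v)$, and note that $L_0=L(x/\sqrt v;0,1)$. If $g>0$, then $Q_0-gx/v\le Q_g\le Q_0$, so $|L_g-L_0|\le gx/v$. If $g<0$, then $Q_g=Q_0+|g|x/v+g^2R/(2v)$. Since $R$ has all exponential moments, Hölder's inequality gives, for every $p>1$ and some constant $C_p$,
$$
L_0\le L_g\le p\,(L_0+|g|x/v+C_p).
$$
In both cases $L_g\sim L_0$, because $L_0/x\to\infty$.

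Finally, suppose that $\ell(g,v)>\sqrt v$. Then, for all large $x$, the function $L(x;0,1)/x$ does not increase when $x$ is replaced by $x/\sqrt v$. This contradicts its divergence. ∎

The next lemma records that the GH tail behavior depends only on (T). The function $I$ below is, up to a constant, the gauge function of Zhang et al. (2022). Limit sets are understood as in Nolde (2014).

**Lemma 2.3.** *Assume (T), let $\boldsymbol\gamma\in\mathbb R^d$, and put $m_j=1/\omega(\gamma_j,1)$ and*
$$
I(\boldsymbol x)=\sqrt{(\psi+\boldsymbol\gamma^\top\Sigma^{-1}\boldsymbol\gamma)\,\boldsymbol x^\top\Sigma^{-1}\boldsymbol x}-\boldsymbol\gamma^\top\Sigma^{-1}\boldsymbol x .
$$
*Then clouds of $n$ independent copies of $\boldsymbol X/\log n$ converge onto the ellipsoid $D=\{I\le1\}$. Both coefficients exist, and $1/\eta^+=\min\{I(\boldsymbol x):\boldsymbol x\ge\boldsymbol m\}$. If $\boldsymbol\gamma=g\boldsymbol 1$, then $\eta^\pm=G(\pm g,s)$.*

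*Proof.* By (T) and independence, $(R/t,\boldsymbol W/\sqrt t)$ satisfies a large deviation principle with speed $t$ and good rate function $(\psi r+\boldsymbol y^\top\Sigma^{-1}\boldsymbol y)/2$ on $[0,\infty)\times\mathbb R^d$. The vector $\boldsymbol X/t$ is its image under the continuous map $(r,\boldsymbol y)\mapsto\boldsymbol\gamma r+\sqrt r\,\boldsymbol y$. By the contraction principle (Dembo and Zeitouni, 1998, Theorem 4.2.1) and minimization over $r$, it satisfies a large deviation principle with the continuous rate function $I$.

Take $t=\log n$. The expected number of cloud points outside an open set containing $D$ tends to zero, and the expected number in any ball centered in $D$ tends to infinity. This gives the limit set.

Next, $-t^{-1}\log\Pr(X_j>t)$ converges, and its limit is $1/m_j$ by Lemmas 2.1 and 2.2(i). Hence $F_j^{-1}(1-e^{-t})/t\to m_j$, and the formula for $\eta^+$ follows. The same argument applies to $-\boldsymbol X$. The last claim follows from (4) and Lemma 2.2(i). ∎

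The key step is a converse. It deduces the tail of $R$ from a ratio of two transforms, and is thus Mercerian in the sense of Bingham et al. (1987, Chapter 5). The second half of its proof is a Tauberian argument of exponential type, as in Kasahara (1978).

**Lemma 2.4.** *Let $g>0$, $0<v<1$ and $0<\psi<\infty$. If $\ell(g,v)=G(g,v)$, then (T) holds.*

*Proof.* Write $A(x)=L(x;g,1)$ and $B(x)=L(x;g,v)$, and put
$$
a=\sqrt{g^2+\psi},\quad b=\sqrt{g^2+v\psi},\quad \alpha=a-g,\quad\beta=(b-g)/v,\quad G=\alpha/\beta .
$$
For $k,r>0$, expanding the squares gives
$$
\frac{(ak-gr)^2}{2r}+\frac{\psi r}2-\alpha ak=a^2\,\frac{(k-r)^2}{2r},\qquad
\frac{(bk-gr)^2}{2vr}+\frac{\psi r}2-\beta bk=\frac{b^2}v\,\frac{(k-r)^2}{2r}.\tag{6}
$$
Since $b^2/v>a^2$ and $b<a$, it follows that
$$
\frac{(ak-gr)_+^2}{2r}-\alpha ak\le\frac{(bk-gr)_+^2}{2vr}-\beta bk
$$
for $gr\le bk$. For larger $r$ the right side is constant and the left side is nonincreasing, so the inequality holds for all $r$. Hence
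$$
A(ak)-\alpha ak\le B(bk)-\beta bk,\qquad k>0.\tag{7}
$$

By assumption, $B(x)\le\{1+o(1)\}A(x)/G$. Put $\Delta(x)=A(x)/x-\alpha\ge-\alpha$. Taking $bk=x$ in (7) yields
$$
\Delta(ax/b)\le\frac{b}{aG}\,\Delta(x)+o(1)\{1+|\Delta(x)|\}.
$$
By (5), $b/(aG)=(ab+bg)/(ab+ag)$, which is less than one because $g>0$. Thus $\Delta(ax/b)_+\le\varrho\,\Delta(x)_++o(1)$ for some $\varrho<1$. As $\Delta$ is locally bounded, iteration gives $\limsup\Delta\le0$. Together with Lemma 2.2(i), this shows that $A(x)\sim\alpha x$.

It remains to pass from $A$ to $R$. For $c\ge0$ and $t>0$, let $f_c(t)=ct/2+(a-gt)_+^2/(2t)$, and put $Y=\exp\{-kf_0(R/k)\}$. Then
$$
\mathrm E\,Y=e^{-A(ak)}=e^{-\alpha ak+o(k)}.
$$
By (6), $f_\psi(t)=\alpha a+a^2(1-t)^2/(2t)$ for $t\le a/g$, and $f_\psi$ increases thereafter. Fix $\varepsilon\in(0,1)$. Since $f_c\ge(c/\psi)f_\psi$ for $c<\psi$, we can choose $c<\psi$ such that
$$
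M=\inf_{|t-1|>\varepsilon}f_c(t)>\alpha a.
$$
On the event $|R/k-1|>\varepsilon$ we have $Y\le e^{cR/2-kM}$, so this event contributes $o(\mathrm E\,Y)$ to $\mathrm E\,Y$. On its complement, $Y\le\exp\{-kf_0(1+\varepsilon)\}$. Therefore
$$
\Pr\{R\ge(1-\varepsilon)k\}\ge\exp\big[-k\{\alpha a-f_0(1+\varepsilon)\}+o(k)\big].
$$
As $\varepsilon\to0$, the expression $\alpha a-f_0(1+\varepsilon)$ tends to $f_\psi(1)-f_0(1)=\psi/2$. Hence $\limsup\{-\log\Pr(R>r)\}/r\le\psi/2$. Markov's inequality gives the matching lower bound. ∎

## 3 Linking the Two Tails

### 3.1 Common Skewness

We first treat the spatial model of Zhang et al. (2022), with an arbitrary mixing distribution. For negative skewness, the roles of the two tails are exchanged.

**Proposition 3.1.** *Let $\boldsymbol\gamma=g\boldsymbol 1$ with $g>0$, and suppose that $\eta^+$ exists. Then exactly one of the following holds.*

*(a) $s\le\eta^+\le\sqrt s$. In this case $\psi=\infty$, and $\eta^-$ exists and equals $\eta^+$.*

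*(b) $\sqrt s<\eta^+<1$. In this case $\eta^-$ exists and equals $s/\eta^+$, and (T) holds with*
$$
\psi=\frac{4g^2\,\eta^+(1-\eta^+)(\eta^+-s)}{\{(\eta^+)^2-s\}^2}.
$$

*(c) $\eta^+=1$. In this case $\psi=0$ and $\underline\eta^-=s$.*

*In particular, $\underline\eta^-=\min(\eta^+,\,s/\eta^+)$, and this lower limit is a limit whenever $\eta^+<1$.*

*Proof.* Write $A(x)=L(x;g,1)$ and $B(x)=L(x;g,s)$. By (2) and (4), $A/B\to\eta^+$, and all limit points of $\eta_u^\pm$ lie in $[s,1]$. We show that the cases $\psi=\infty$, $0<\psi<\infty$ and $\psi=0$ lead to (a), (b) and (c), respectively.

If $\psi=\infty$, Lemma 2.2(ii) shows that the two ratios in (4) are asymptotically equal as functions of $x$, and that $\eta^+\le\sqrt s$. This is (a).

If $0<\psi<\infty$, Lemma 2.2(i) gives $\eta^+=\ell(g,s)=G(g,s)\in(\sqrt s,1)$. Lemma 2.4 then gives (T). By Lemma 2.3 and (5), $\eta^-=G(-g,s)=s/\eta^+$. Finally, $\alpha=\omega(g,1)$ satisfies
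$$
\alpha^2+2g\alpha=\psi=s(\alpha/\eta^+)^2+2g\alpha/\eta^+ .
$$
Hence $\alpha=2g\eta^+(1-\eta^+)/\{(\eta^+)^2-s\}$, which gives the stated value of $\psi$. This is (b).

If $\psi=0$, Lemma 2.2(i) gives $\underline\eta^-\le G(-g,s)=s$, so $\underline\eta^-=s$. It remains to show that $\eta^+=1$. For $\delta\in(0,1)$ and $x>0$, splitting the expectation at $gR=(1-\delta)x$ gives
$$
\Pr(gR\ge x)\le e^{-B(x)}\le e^{-A(x)}\le\Pr\{gR>(1-\delta)x\}+e^{-\delta^2gx/2}.\tag{8}
$$
In particular, with $y=(1-\delta)x$,
$$
e^{-A(x)}\le e^{-B(y)}+e^{-\delta^2gx/2}.
$$
Suppose that $\eta^+<1-\delta$. Choose $x_0$ so large that, for all $x\ge x_0$,
$$
\delta^2gx/4\ge\log2,\qquad 0<A(y)\le(1-\delta)\{B(y)-\log2\}.
$$
If $x\ge x_0$ and $A(x)/x\le\delta^2g/4$, then $e^{-\delta^2gx/2}\le e^{-A(x)}/2$. Hence $B(y)\le A(x)+\log2$, and so $A(y)/y\le A(x)/x$.

By Lemma 2.2(i), $A(x)/x$ takes arbitrarily small values on $[x_0,\infty)$. Iterating $x\mapsto(1-\delta)x$ shows that it also does so on $[(1-\delta)x_0,x_0)$. This is impossible, since $A$ is positive and nondecreasing there. Hence $\eta^+=1$. ∎

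Thus two coefficients that exist are either equal or have product $s$. Since (T) concerns $R$ alone, case (b) spreads from one set of sites to all others.

**Corollary 3.2.** *Let $X(\cdot)=gR+\sqrt R\,W(\cdot)$, where $g>0$ and $W$ is a standard Gaussian process with nonsingular finite-dimensional distributions. Suppose that $\eta^+$ exists and lies in $(\sqrt s,1)$ for one finite set of at least two sites. Then, for every finite set of at least two sites, the limit set and both coefficients exist and equal those of the GH model with the same $g$, $\Sigma$ and $\psi$. In particular, the correlation of $W$ at any two sites is $2\eta^+\eta^--1$.*

*Proof.* Combine Proposition 3.1(b), Lemma 2.3 and (5). ∎

### 3.2 Arbitrary Skewness

When the skewness varies between sites, the margins differ, and their quantiles may oscillate out of step with each other. A union bound removes this difficulty.

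**Proposition 3.3.** *Suppose that $\boldsymbol\gamma\ne\boldsymbol 0$ or $\psi>0$. Then*
$$
\underline\eta^+\,\underline\eta^-\le s.\tag{9}
$$
*If $0<\psi<\infty$ and equality holds, then $\gamma_j$ takes a common value $g$ over all $j$ with $w_j^*>0$. If in addition $g\neq0$, then (T) holds.*

*Proof.* Take $\boldsymbol w\ge\boldsymbol 0$ with $\boldsymbol w^\top\boldsymbol 1=1$ and $v=\boldsymbol w^\top\Sigma\boldsymbol w<1$, and put $g=\boldsymbol w^\top\boldsymbol\gamma$. Let $x_u=\sum_jw_jF_j^{-1}(u)$, which is continuous in $u$ and tends to infinity as $u\to1$.

Each variable $\gamma_jR+\sqrt R\,Z$ has distribution function $F_j$, and their weighted average is $gR+\sqrt R\,Z$. The average can exceed $x_u$ only if one of them exceeds its $u$-quantile. Hence
$$
\Pr(gR+\sqrt R\,Z>x_u)\le d(1-u).
$$
On the other hand, $\boldsymbol w^\top\boldsymbol X$ is distributed as $gR+\sqrt{vR}\,Z$, so
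$$
\Pr\{F_j(X_j)>u,\ j=1,\dots,d\}\le\Pr(gR+\sqrt{vR}\,Z>x_u).
$$
By Lemma 2.1, $\eta_u^+\le\{1+o(1)\}L(x_u;g,1)/L(x_u;g,v)$. As $x_u$ passes through all large values, this argument and its analogue for $-\boldsymbol X$ give
$$
\underline\eta^\pm\le\ell(\pm g,v).\tag{10}
$$

We now apply Lemma 2.2. If $\psi=\infty$, both bounds in (10) are at most $\sqrt v$. If $0<\psi<\infty$, their product is at most $G(g,v)G(-g,v)=v$. In these two cases, taking $\boldsymbol w=\boldsymbol w^*$ proves (9).

If $\psi=0$ and $g\ne0$, one bound in (10) is at most $v$ and the other is at most one. Since $\boldsymbol\gamma\ne\boldsymbol 0$, vectors $\boldsymbol w$ with $\boldsymbol w^\top\boldsymbol\gamma\ne0$ are dense in the simplex. Letting $\boldsymbol w\to\boldsymbol w^*$ proves (9) again.

Finally, suppose that $0<\psi<\infty$ and that equality holds in (9). With $g=\boldsymbol w^{*\top}\boldsymbol\gamma$, we must have $\underline\eta^\pm=\ell(\pm g,s)=G(\pm g,s)$. If $g\neq0$, Lemma 2.4 applied to $|g|$ gives (T).

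By (10), $\boldsymbol w^*$ is also a local minimizer of $G(\boldsymbol w^\top\boldsymbol\gamma,\boldsymbol w^\top\Sigma\boldsymbol w)$ on the simplex. If $w_j^*,w_k^*>0$, we may move weight between $j$ and $k$ in either direction, and $\boldsymbol w^\top\Sigma\boldsymbol w$ has derivative zero along this path at $\boldsymbol w^*$. Since $\partial_gG>0$, it follows that $\gamma_j=\gamma_k$. ∎

In particular, no mixture with $\boldsymbol\gamma\ne\boldsymbol 0$ is asymptotically dependent in both tails. The hypothesis cannot be dropped, since the Student-$t$ distribution has $\eta^+=\eta^-=1$. For $d=2$, $\boldsymbol\gamma\neq\boldsymbol 0$ and $0<\psi<\infty$, Proposition 3.3 and Lemma 2.3 show that equality holds in (9) if and only if $\gamma_1=\gamma_2$ and (T) holds.

### 3.3 The GH Distribution

We now show that (9) is the only constraint on pairs of coefficients in $(0,1)^2$.

**Proposition 3.4.** *Fix $\Sigma$ and a generalized inverse Gaussian mixing distribution with $\psi>0$. As $\boldsymbol\gamma$ ranges over $\mathbb R^d$, the pair $(\eta^+,\eta^-)$ ranges over exactly*
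$$
\{(p,q)\in(0,1)^2:\ pq\le s\}.
$$
*For $d=2$, the pair determines $(\gamma_1,\gamma_2)$ up to order, and $\eta^+\eta^-=s$ if and only if $\gamma_1=\gamma_2$.*

*Proof.* By Lemma 2.3, the coefficients depend on $(\boldsymbol\gamma,\psi)$ only through $\boldsymbol\gamma/\sqrt\psi$, so we take $\psi=1$. Write $\gamma_j=\sinh\theta_j$, so that $m_j=e^{\theta_j}$.

First let $d=2$. Zhang et al. (2022; Proposition 2.3 of the arXiv version) proved that
$$
\frac{1-\rho^2}{\eta^+}=\sqrt{(1-\rho^2+\gamma_1^2-2\rho\gamma_1\gamma_2+\gamma_2^2)(m_1^2-2\rho m_1m_2+m_2^2)}-\{m_1(\gamma_1-\rho\gamma_2)+m_2(\gamma_2-\rho\gamma_1)\}.
$$
Put $h=\cosh(\theta_1-\theta_2)$ and $z=e^{\theta_1+\theta_2}$. The two factors under the root equal $(h-\rho)\{(z+z^{-1})/2+\rho\}$ and $2z(h-\rho)$. The term in braces equals $(h-\rho)(z+\rho)-(1-\rho^2)$. Hence
$$
e_\pm:=\frac1{\eta^\pm}-1=\frac{h-\rho}{N(z^{\pm1})},\qquad N(z)=z+\rho+\sqrt{z^2+2\rho z+1}.\tag{11}
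$$
The function $N$ is an increasing bijection from $(0,\infty)$ onto $(2s,\infty)$, and direct multiplication gives
$$
\{N(z)-2s\}\{N(1/z)-2s\}=4s.
$$
For given $e_+,e_->0$, the equations (11) are therefore equivalent to the following conditions on $z$ and $y=(h-\rho)/2$:
$$
N(z)=2y/e_+,\qquad y>s\max(e_+,e_-),\qquad P(y):=(y-se_+)(y-se_-)-se_+e_-=0.
$$
The quadratic $P$ is negative at $0$, $se_+$ and $se_-$. It thus has exactly one positive root, which satisfies the middle condition and determines $h$ and $z$.

The solution corresponds to real $\theta_1,\theta_2$ precisely when $h\ge1$. This means $y\ge1-s$, or equivalently $P(1-s)\le0$. Since
$$
P(1-s)=(1-s)\{1-s/(\eta^+\eta^-)\},
$$
the condition is $\eta^+\eta^-\le s$, with equality if and only if $h=1$. As $(h,z)$ determines $(\theta_1,\theta_2)$ up to order, the case $d=2$ is proved.

Now let $d>2$. The coefficients are positive by Lemma 2.3. They are at most those of the first two sites, and hence less than one. Their product is at most $s$ by Proposition 3.3. They are continuous in $\boldsymbol\gamma$, because $I(\boldsymbol x)$ is jointly continuous in $(\boldsymbol x,\boldsymbol\gamma)$ and is bounded below by a positive multiple of $\|\boldsymbol x\|$, locally uniformly in $\boldsymbol\gamma$.

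Fix a target $(p,q)$ in the stated set. Take $\theta_1=\tau+\delta$ and $\theta_2=\dots=\theta_d=\tau$, with $(\tau,\delta)\in[-\tau_0,\tau_0]\times[0,\delta_0]$, and consider
$$
H_1=\eta^+\eta^--pq,\qquad H_2=(1-\eta^+)(1-q)-(1-\eta^-)(1-p).
$$
At $\delta=0$ we have $H_1=s-pq\ge0$. By (11) for the first two sites, one of the coefficients is at most $\{1+(\cosh\delta-\rho)/N(1)\}^{-1}$, where $\rho=\Sigma_{12}$. So we can choose $\delta_0$ such that $H_1<0$ at $\delta=\delta_0$ for every $\tau$.

If all $\theta_j$ are positive, put $r=\max_jm_j/\gamma_j$. Then $r\boldsymbol\gamma\ge\boldsymbol m$, and
$$
1/\eta^+\le I(r\boldsymbol\gamma)\le r/2=\max_j(1-e^{-2\theta_j})^{-1}.
$$
Thus $\eta^+\to1$ as $\tau\to\infty$, uniformly in $\delta\in[0,\delta_0]$, while $\eta^-\le s/\eta^+$ stays away from one. For large $\tau_0$ we therefore have $H_2<0$ at $\tau=\tau_0$. By exchanging the tails, $H_2>0$ at $\tau=-\tau_0$.

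The Poincaré–Miranda theorem (Kulpa, 1997) now gives a common zero of $H_1$ and $H_2$. At that point, $(\eta^+,\eta^-)$ lies on the ray from $(1,1)$ through $(p,q)$. The product of the coordinates is strictly monotone along this ray within $(0,1)^2$, so $(\eta^+,\eta^-)=(p,q)$. ∎

## 4 Examples

In this section $\boldsymbol\gamma=g\boldsymbol 1$ with $g>0$, and $A$ and $B$ are as in the proof of Proposition 3.1.

### 4.1 Attainable Values

Every value $\eta^+\in[s,1]$ occurs, with both coefficients existing.

For case (a), let $1/R$ have Laplace transform $e^{-\phi(t)}$, so that $L(x;0,1)=\phi(x^2/2)$. Take $\phi(t)=t^\nu$ with $1/2<\nu\le1$, or $\phi(t)=\{t\log(1+t)\}^{1/2}$. The latter is a Laplace exponent because geometric means of complete Bernstein functions are complete Bernstein functions (Schilling et al., 2012, Chapter 7). In both cases $L(x;0,1)/x\to\infty$, so $\psi=\infty$. Lemma 2.2(ii) gives $\eta^\pm=s^\nu$ and $\eta^\pm=\sqrt s$, respectively.

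For case (b), the GH distribution gives every $\eta^+\in(\sqrt s,1)$, by (5).

For case (c), let $R$ be inverse gamma, which is the GH limit $\psi=0$, $\lambda<0$. By (8), $A(x)\sim B(x)\sim|\lambda|\log x$, so $\eta^+=1$. For the lower tail, note that
$$
\frac{(x+gr)^2}{2vr}=\frac{2gx}v+\frac{(x-gr)^2}{2vr},
$$
and that $\Pr(|R-x/g|\le1)$ decays polynomially. Hence $L(x;-g,v)=2gx/v+O(\log x)$, and $\eta^-=s$.

### 4.2 Irregular Mixing Distributions

Three examples show that the qualifications in Propositions 3.1 and 3.3 are needed.

*The lower coefficient need not exist when $\eta^+=1$.* Let $R$ be exponential with mean $2$ with probability $1/2$, and equal to $k!$ with probability $2^{-k-1}$ for $k\ge1$. The function $-\log\Pr(R>r)$ is slowly varying, so (8) gives $\eta^+=1$, and hence $\underline\eta^-=s$. At $x_k=k!\sqrt{k+1}$, every atom $r$ satisfies
$$
(x_k+gr)^2/r\ge\min(1,g^2)\,x_k\sqrt{k+1}.
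$$
The exponential component therefore dominates $L(x_k;-g,v)$. Along this sequence, $\eta_u^-$ tends to the value of $G(-g,s)$ for $\psi=1$, which exceeds $s$.

*Existence of $\eta^-$ does not imply existence of $\eta^+$.* Let $R$ have atoms $r_k=2^k$ with masses proportional to $\exp(-\sqrt{r_k})$. Then
$$
L(x;-g,v)=\min_k\frac{(x+gr_k)^2}{2vr_k}+O(\sqrt x),
$$
so $\eta^-=s$. However, take $x=gr_k+c\,r_k^{3/4}$ with $c\ge0$ and $1+c^2/(2s)<\sqrt2$. The $k$th atom then dominates both $A$ and $B$, and
$$
A(x)/B(x)\to\frac{1+c^2/2}{1+c^2/(2s)},\qquad k\to\infty.
$$
This limit depends on $c$.

*The lower limits in (9) cannot be replaced by upper limits.* Let $R$ have atoms $r_k=k!$ with masses proportional to $\exp(-r_k^2)$, and put $x_k=r_k(r_kr_{k-1})^{1/4}$. The exponent $(x_k\mp gr)_+^2/(2vr)$ is $o(r_k^2)$ at $r=r_k$. At all earlier atoms it is at least $r_k^2\sqrt k/8$ for large $k$, and later atoms have negligible mass. Hence $L(x_k;\pm g,v)\sim r_k^2$ for every $v$, and both $\eta_u^+$ and $\eta_u^-$ have upper limit one.

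## 5 Discussion

The GH distribution is usually chosen for its tractable density. Our results give a second reason. Among skewed normal mean-variance mixtures with a given nonsingular $\Sigma$, no other mixing distribution produces a new pair of coefficients in $(0,1)^2$. With a common skewness, any mixture whose two coefficients exist, differ and are below one has the GH limit set.

The results also describe a limitation. Zhang et al. (2022) observed that their model overstates dependence between distant sites. At $\rho=0$ and with a common skewness, distinct coefficients must have product $1/2$, whereas independence would give $1/4$. For instance, $g=\psi=1$ gives $\eta^+\approx0.92$ and $\eta^-\approx0.54$. Changing the mixing distribution cannot weaken both tails while keeping them different. To achieve this one must vary the skewness across sites or leave the class (1), for example by using the separate location and scale variables of Dell'Oro et al. (2026).

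Our statements concern limits, and $\eta_u^\pm$ may converge slowly, so using the product identity as a diagnostic would require control of finite-level errors. We have also not classified the attainable pairs on the boundary of the unit square for unequal skewness. Finally, for unequal skewness and $0<\psi<\infty$, we do not know whether coefficients that exist must equal those of the GH distribution with the same $\boldsymbol\gamma$, $\Sigma$ and $\psi$.

## References

Banachewicz, K. and van der Vaart, A. (2008). Tail dependence of skewed grouped $t$-distributions. *Statistics & Probability Letters* 78, 2388–2399.

Barndorff-Nielsen, O., Kent, J. and Sørensen, M. (1982). Normal variance-mean mixtures and $z$ distributions. *International Statistical Review* 50, 145–159.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Dell'Oro, L., Gaetan, C. and Opitz, T. (2026). Continuous mixtures of Gaussian processes as models for spatial extremes. arXiv:2602.09512.

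Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Engelke, S., Opitz, T. and Wadsworth, J. (2019). Extremal dependence of random scale constructions. *Extremes* 22, 623–666.

Fung, T. and Seneta, E. (2021). Tail asymptotics for the bivariate equi-skew generalized hyperbolic distribution and its variance-gamma special case. *Statistics & Probability Letters* 178, 109182.

Hashorva, E. (2010). On the residual dependence index of elliptical distributions. *Statistics & Probability Letters* 80, 1070–1078.

Hashorva, E. and Hüsler, J. (2003). On multivariate Gaussian tails. *Annals of the Institute of Statistical Mathematics* 55, 507–522.

Huser, R., Opitz, T. and Thibaud, E. (2017). Bridging asymptotic independence and dependence in spatial extremes using Gaussian scale mixtures. *Spatial Statistics* 21, 166–186.

Kasahara, Y. (1978). Tauberian theorems of exponential type. *Journal of Mathematics of Kyoto University* 18, 209–219.

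Kulpa, W. (1997). The Poincaré–Miranda theorem. *American Mathematical Monthly* 104, 545–550.

Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. *Biometrika* 83, 169–187.

Nolde, N. (2014). Geometric interpretation of the residual dependence coefficient. *Journal of Multivariate Analysis* 123, 85–95.

Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter.

Schlüter, S. and Fischer, M. (2012). The weak tail dependence coefficient of the elliptical generalized hyperbolic distribution. *Extremes* 15, 159–174.

von Hammerstein, E. A. (2016). Tail behaviour and tail dependence of generalized hyperbolic distributions. In *Advanced Modelling in Mathematical Finance*, 3–40. Springer.

Zhang, Z., Huser, R., Opitz, T. and Wadsworth, J. (2022). Modeling spatial extremes using normal mean-variance mixtures. *Extremes* 25, 175–197. arXiv:2105.05314.
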